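\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Tight Utility Bounds for Differentially Private Models under the Polyak-{\L}ojasiewicz Condition: A H\"older Threshold at $1/3$ and the Price of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the excess empirical risk of differentially private models with Lipschitz losses under the Polyak-{\L}ojasiewicz (PL) condition. Let $q=p/(n\epsilon)^2$. For $\alpha$-H\"older smooth losses, we propose \textbf{restarted Normalized Gradient Perturbation} (r-NGP) and prove the high probability bound $\tilde{\mathcal O}\big(q^{\min\{1,\,2\alpha/(1-\alpha)\}}\big)$. The optimal strongly convex rate $q$ therefore survives down to $\alpha=1/3$. For $\alpha<1/3$ and $p\ge n\epsilon$, we prove that the exponent $2\alpha/(1-\alpha)$ cannot be improved by any algorithm that sees the data through the empirical risk function, even with unlimited computation and hidden iterates. When the empirical risk is smooth with condition number $\kappa\le p$, we show that the optimal risk is $\kappa^{1-o(1)}$ times the strongly convex rate. This second lower bound holds for \emph{every} algorithm with concentrated differential privacy once $n\epsilon\ge C(\kappa)p$, and also for the excess population risk. So PL is strictly more expensive than strong convexity, and gradient perturbation is nearly minimax optimal in this regime.
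\end{abstract}

\section{Introduction}

Trained models can reveal the records they were trained on. Differential privacy (DP) \cite{dwork} limits this leakage, and the basic question about a private learner is how much accuracy it gives up. The standard methods perturb the output, the objective \cite{cms}, or the gradient \cite{song}. For strongly convex losses on $n$ records in dimension $p$, the optimal excess empirical risk is of order $q=p/(n\epsilon)^2$, up to logarithms \cite{bst}.

The PL condition \cite{karimi} is the usual non-convex substitute for strong convexity. Under smoothness and PL, gradient perturbation attains $q$ times the condition number $\kappa$, up to logarithms \cite{wang,menart}. Kang, Liu, Li and Wang \cite{kang} proposed replacing smoothness by $\alpha$-H\"older smoothness. In their analysis, privacy enters the population risk only through the excess empirical risk, which is the quantity studied here. To our knowledge, the available lower bounds all come from convex instances, so they reflect neither $\alpha$ nor $\kappa$. This leaves the following question:

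\smallskip
\textit{When does the PL condition give the same private rate as strong convexity, and what is the optimal rate when it does not?}
\smallskip

Call an algorithm \emph{risk-based} if it depends on the data only through the empirical risk function. Our contributions are as follows.
(1) We give an algorithm, r-NGP, that attains $\tilde{\mathcal O}(q)$ with high probability for all $\alpha\ge1/3$, and $\tilde{\mathcal O}(q^{2\alpha/(1-\alpha)})$ for $\alpha<1/3$.
(2) We prove that the second exponent is optimal among risk-based algorithms when $p\ge n\epsilon$. For this class the threshold is exactly $1/3$.
(3) For smooth empirical risks, we prove an $\mathcal O(\kappa q)$ bound with no $\log n$ factor, and a $\kappa^{1-o(1)}q$ lower bound for risk-based algorithms.
(4) We extend the last lower bound to all algorithms, and to the population risk, when $n\epsilon\ge pe^{\kappa^3}$.

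Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results and sketches the proofs, and Section 5 concludes. Complete proofs are in Appendix A.

\begin{table}[t]
\centering\small
\caption{Excess empirical risk for Lipschitz losses, with $q=p/(n\epsilon)^2$. The theorems give the parameter ranges.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & Assumptions & Utility bound & Type\\
\midrule
\cite{bst} & strongly convex & $\tilde\Theta(q)$ & upper and lower\\
\cite{wang,menart} & smooth, PL & $\tilde{\mathcal O}(\kappa q)$ & upper\\
\cite{kang}, gradient perturbation & H\"older, PL & $\tilde{\mathcal O}(\sqrt p\,n^{-2\alpha/(1+2\alpha)}/\epsilon)$ & upper\\
\midrule
Theorem \ref{t1} & H\"older, PL & $\tilde{\mathcal O}(q^{\min\{1,2\alpha/(1-\alpha)\}})$ & upper\\
Theorem \ref{t2} & H\"older, $\alpha\le1/3$, PL & $q^{2\alpha/(1-\alpha)+o(1)}$ & lower, risk-based\\
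Theorem \ref{t3} & smooth risk, PL & $\mathcal O(\kappa q)$ & upper\\
Theorem \ref{t4}(a) & smooth risk, PL & $\kappa^{1-o(1)}q$ & lower, risk-based\\
Theorem \ref{t4}(b) & smooth risk, PL, large $n$ & $\kappa^{1-o(1)}q$ & lower, all algorithms\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Wang et al.\ \cite{wang} analyzed gradient perturbation under PL. Menart et al.\ \cite{menart} treated the more general Kurdyka-{\L}ojasiewicz condition for smooth or weakly convex losses, and Lowy et al.\ \cite{lowy} used those results as warm starts. These rates are optimal when the condition number is regarded as a constant. Kang et al.\ \cite{kang} considered H\"older losses and proposed the normalized method m-NGP, which we discuss in Remark \ref{r2}. Table \ref{tab} compares the bounds.

Without privacy, minimizing a smooth PL function can take $\Omega(\kappa)$ gradient queries \cite{yue}. This gives no utility lower bound, because a private algorithm need not pay for each query. Arora et al.\ \cite{arora} give an informal barrier for methods that privatize each gradient, and Menart and Nikolov \cite{mn} prove running time lower bounds for such methods. Our lower bounds require privacy only of the final output.

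Several ingredients are borrowed. The algorithm combines normalized steps and private gradient differences \cite{fang,arora}, a dyadic estimator \cite{asi}, and restarts with a stopping rule \cite{menart}. The lower bounds use graphs of large girth that map well into Hilbert space, in the spirit of \cite{ags}. They also use a Lasry--Lions type envelope \cite{ll}, an argument modeled on the sampling lemma \cite{gw}, a valley whose surroundings slope back to its start \cite{hy}, and recursive reuse of memory \cite{bennett}.

\section{Preliminaries}

A dataset $S=(z_1,\dots,z_n)$ has empirical risk $R_n(\theta)=\frac1n\sum_i\ell(z_i,\theta)$, where $\ell(z,\cdot)$ is differentiable on $\R^p$. We write $R_n^*=\inf R_n$ and $N=n\epsilon$, with $0<\epsilon\le1$. Norms are Euclidean, and $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

\begin{definition}[Differential Privacy \cite{dwork,bs}]
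An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing in one record. It is $\rho$-zCDP if, for all such $S,S'$ and all $a>1$, the R\'enyi divergence of order $a$ between the outputs is at most $a\rho$.
\end{definition}

Our algorithms are $(\epsilon^2/10)$-zCDP. They yield $(\epsilon,\delta)$-DP after $\epsilon$ is divided by $\mathcal O(\sqrt{\log(1/\delta)})$. Our lower bounds need only the following property.

\begin{definition}[Weak Privacy]
Let $k_\epsilon=\lfloor1/\epsilon\rfloor$. An algorithm is weakly $\epsilon$-private if $\mathbb P[\mathcal A(S)\in E]\le e\,\mathbb P[\mathcal A(S')\in E]+0.28$ whenever $S,S'$ differ in at most $k_\epsilon$ records.
\end{definition}

By group privacy, $(\epsilon,\delta)$-DP with $\delta\le\epsilon/10$ implies weak $\epsilon$-privacy. So does $(\epsilon^2/10)$-zCDP: it gives $0.1$-zCDP for groups of size $k_\epsilon$, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log4},1/4)$-DP \cite{bs}.

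\begin{definition}[Risk-Based Algorithm]
An algorithm is risk-based if it has the same output distribution on any two datasets with the same function $R_n$.
\end{definition}

This class contains the usual forms of output perturbation and objective perturbation, full-batch gradient perturbation, m-NGP, and exponential mechanisms built from $R_n$ or $\nabla R_n$. It does not contain minibatch methods or per-record clipping.

\begin{assumption}[$G$-Lipschitz]\label{a1}
$\|\nabla\ell(z,\theta)\|\le G$ for all $z,\theta$.
\end{assumption}
\begin{assumption}[$L$-smooth risk]\label{a2}
$\nabla R_n$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[$\alpha$-H\"older smooth]\label{a3}
For some $\alpha\in(0,1]$ and all $z,\theta,\theta'$, $\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le H\|\theta-\theta'\|^\alpha$.
\end{assumption}
\begin{assumption}[PL condition]\label{a4}
$\|\nabla R_n(\theta)\|^2\ge2\mu(R_n(\theta)-R_n^*)$ whenever $R_n(\theta)\le R_n(0)$.
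\end{assumption}

We impose PL on the initial sublevel set because a Lipschitz function with a bounded set of minimizers cannot satisfy it everywhere. Assumptions \ref{a2} and \ref{a4} concern only the given dataset, whereas privacy is required on all datasets. We put $\kappa=L/\mu\ge1$.

\section{Tight Utility Bounds for Differentially Private Models}

\subsection{Privacy Guarantees}

Algorithm \ref{alg} runs $I$ phases, each of which halves a bound on the gradient norm. It has a \emph{dyadic} mode for Assumption \ref{a3} and a \emph{direct} mode for Assumption \ref{a2}. In direct mode we set $(\alpha,H)=(1,L)$. For a failure probability $\zeta\in(0,1/2]$, phase $i$ uses
\[
\gamma_i=2^{-i}G,\qquad s_i=\Big(\frac{\gamma_i}{4H}\Big)^{1/\alpha},\qquad M_i=\frac{4\gamma_i}{\mu s_i},\qquad \sigma_i=\frac{\gamma_i}{8\omega_i\sqrt{d_i}}.
\]
Here $\omega_i=\sqrt p+\sqrt{2\log(2^{I-i+1}(1+M_i)/\zeta)}$. We take $d_i=2+\log_2(1+M_i)$ in dyadic mode and $d_i=1$ in direct mode. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$.

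\begin{algorithm}[t]
\caption{Restarted Normalized Gradient Perturbation (r-NGP)}
\label{alg}
\begin{algorithmic}[1]
\State $\hat\theta\gets0$.
\For{$i=1,\dots,I$}
\State $\theta_0\gets\hat\theta$.
\For{$t=0,\dots,\lfloor M_i\rfloor$}
\State $g_t\gets\nabla R_n(\theta_t)+b_t$, with $b_t\sim\mathcal N(0,\sigma_i^2I_p)$.
\State In dyadic mode, if $t\ge1$: $g_t\gets g_t+g_{t^-}-\nabla R_n(\theta_{t^-})$.
\State $\hat\theta\gets\theta_t$. If $\|g_t\|\le7\gamma_i/8$, end the phase.
\State $\theta_{t+1}\gets\theta_t-s_ig_t/\|g_t\|$.
\EndFor
\EndFor
\State Return $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l1}
Suppose Assumption \ref{a1} holds, and in dyadic mode also Assumption \ref{a3}. Then r-NGP is $\rho_I$-zCDP with $\rho_I=\sum_{i\le I}2Z_i/(n\sigma_i)^2$. Here $Z_i=(1+M_i)G^2$ in direct mode, and $Z_i=G^2+d_i\gamma_i^2(M_i+M_i^{2\alpha})$ in dyadic mode.
\end{lemma}

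We always take the largest $I\ge0$ with $\rho_I\le\epsilon^2/10$. Note that r-NGP is risk-based.

\subsection{Analysis under H\"older smoothness}

In this subsection, constants may depend on $G,H,\mu$ and $\alpha$.

\begin{theorem}\label{t1}
If Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold and $q\le1$, then with probability at least $1-\zeta$, dyadic r-NGP satisfies
\[
R_n(\hat\theta)-R_n^*\le\operatorname{polylog}(n/\zeta)\cdot
\begin{cases}q,&\alpha\ge1/3,\\ q^{2\alpha/(1-\alpha)},&\alpha<1/3.\end{cases}
\]
\end{theorem}

The proof is in Appendix A.1. Reaching gradient norm $\gamma$ has two privacy costs, both in units of $p/n^2$. One full gradient costs $\gamma^{-2}$. The gradient differences add about one unit per step, and there are $\gamma^{-(1-\alpha)/\alpha}$ steps. The two costs balance at $\alpha=1/3$.

\begin{remark}
No $(\epsilon^2/10)$-zCDP algorithm beats the rate $q$. The loss $f(\theta)-\langle z,\theta\rangle$, with $f$ a Huber function and $z$ in a small ball, encodes mean estimation, for which the packing argument of \cite{bs} gives $\Omega(q)$.
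\end{remark}

The slower rate below $1/3$ is also necessary for risk-based algorithms.

\begin{theorem}\label{t2}
Fix $G,H,\mu>0$ and $\alpha\in(0,1/3]$. There are $C,q_0>0$ such that the following holds whenever $p\ge n\epsilon$ and $q\le q_0$. There is a loss satisfying Assumptions \ref{a1} and \ref{a3} for which every weakly $\epsilon$-private risk-based algorithm has, on some dataset satisfying Assumption \ref{a4},
\[
R_n(\hat\theta)-R_n^*\ge q^{2\alpha/(1-\alpha)}\,e^{-C\sqrt{\log(1/q)}}
\]
with probability at least $1/2$.
\end{theorem}

The proof occupies Appendices A.2--A.5, and we sketch it here. We want to force the algorithm to pay for $T$ gradients of dimension $p$, although it releases only one vector. The empirical risks are indexed by the vertices $v$ of a 3-regular graph. Each risk has a valley that leads through $T$ slowly varying vectors, and repeatedly merges groups of them into a single vector that varies faster with $v$. The last vector varies too fast to be released privately.

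The difficulty is that the gradient must still vary slowly with $v$, even where it holds $\theta$ near a fast vector. We achieve this by averaging a smoothed squared distance to the percolation cluster of $v$. Adjacent vertices almost always have the same cluster, yet the averaged gradient still points away from the vector assigned to $v$.

\begin{remark}\label{r2}
The analysis of m-NGP in \cite[Appendix A.5]{kang} asserts excess empirical risk $\tilde{\mathcal O}(q)$ for every $\alpha$. Under our assumptions, no risk-based algorithm has that guarantee for $\alpha<1/3$, and even $\tilde{\mathcal O}(\sqrt p/(n\epsilon))$ is impossible for $\alpha<1/5$. We do not assume that every dataset satisfies PL, and Theorem \ref{t2} makes no claim about that stronger setting.
\end{remark}

\subsection{Analysis of the condition number}

In this subsection, all constants are absolute.

\begin{theorem}\label{t3}
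If Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, then with probability at least $1-\zeta$, direct r-NGP satisfies
\[
R_n(\hat\theta)-R_n^*\lesssim\kappa\,\frac{G^2\big(p+\log(\kappa/\zeta)\big)}{\mu n^2\epsilon^2}.
\]
\end{theorem}

\begin{theorem}\label{t4}
There are $C,\kappa_0$ such that the following holds for $\kappa_0\le\kappa\le p$. Consider either
\begin{itemize}
\item[(a)] weakly $\epsilon$-private risk-based algorithms, with $n\epsilon\ge\sqrt{\kappa p}$; or
\item[(b)] all weakly $\epsilon$-private algorithms, with $n\epsilon\ge pe^{\kappa^3}$.
\end{itemize}
There is a loss satisfying Assumption \ref{a1} for which every such algorithm has, on some dataset satisfying Assumptions \ref{a2} and \ref{a4},
\[
R_n(\hat\theta)-R_n^*\ge\kappa\,e^{-C\sqrt{\log\kappa}}\,\frac{G^2p}{\mu n^2\epsilon^2}
\]
with probability at least $1/2$. In case (b), the same statement holds for the excess population risk from $n$ i.i.d.\ records, with Assumptions \ref{a2} and \ref{a4} imposed on the population risk.
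\end{theorem}

The proof is in Appendix A.6. For (b), we represent each risk by a random dataset containing many records whose losses cancel. This hides everything useful about the individual records.

\begin{remark}\label{r3}
For zCDP, Theorems \ref{t3} and \ref{t4}(b) determine the minimax excess empirical risk up to a factor $\kappa^{o(1)}$ that depends on neither $n$ nor $p$. If a data-independent regularizer may be added to the Lipschitz loss, the hard risks satisfy PL on all of $\R^p$. For $(\epsilon,\delta)$-DP a gap of $\log(1/\delta)$ remains. Because $n$ is large in part (b), that part is informative for fixed $\delta$, but not for $\delta<1/n$.
\end{remark}

\section{Conclusions}

Under the PL condition, the strongly convex private rate is attainable for every H\"older exponent $\alpha\ge1/3$. Below $1/3$, we found the exact exponent for risk-based algorithms in high dimension. For smooth risks, the factor $\kappa$ paid by gradient perturbation is necessary up to $\kappa^{o(1)}$, and at large sample sizes this holds for every algorithm. We have not determined whether access to individual records helps when $\alpha<1/3$, or when $n$ is only polynomial in $\kappa$ and $p$. The rate for $\alpha<1/3$ and $p<n\epsilon$ also remains open.

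\begin{thebibliography}{99}\small
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem{ags} G. Arzhantseva, E. Guentner, J. \v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{GAFA}, 2012.
\bibitem{asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{bst} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{bennett} C. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 1989.
\bibitem{bs} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{cms} K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
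\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{es} P. Erd\H{o}s, H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 1963.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{gw} B. G\"artner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 2001.
\bibitem{hy} P. Hub\'a\v{c}ek, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.
\bibitem{kang} Y. Kang, Y. Liu, J. Li, W. Wang. Sharper utility bounds for differentially private models. arXiv:2204.10536, 2022.
\bibitem{karimi} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. ECML PKDD, 2016.
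\bibitem{ll} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 1986.
\bibitem{lowy} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.
\bibitem{mn} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{menart} M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzm\'an. Differentially private non-convex optimization under the KL condition with optimal rates. ALT, 2024.
\bibitem{song} S. Song, K. Chaudhuri, A. Sarwate. Stochastic gradient descent with differentially private updates. GlobalSIP, 2013.
\bibitem{wang} D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: faster and more general. NeurIPS, 2017.
\bibitem{yue} P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-{\L}ojasiewicz functions. COLT, 2023.
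\end{thebibliography}

\appendix
\section{Details of Proofs}

\subsection{Proofs of Lemma \ref{l1} and Theorems \ref{t1} and \ref{t3}}

\begin{proof}[Proof of Lemma \ref{l1}]
A Gaussian query of sensitivity $\Delta$ and noise variance $\sigma^2$ is $\Delta^2/(2\sigma^2)$-zCDP, and these costs add under adaptive composition \cite{bs}. A gradient has sensitivity $2G/n$. If $t-t^-=2^j$, then $\nabla R_n(\theta_t)-\nabla R_n(\theta_{t^-})$ has sensitivity at most $2H(2^js_i)^\alpha/n\le2\gamma_i2^{j\alpha}/n$. There are at most $M_i2^{-j}$ such $t$, and
\[
\sum_{j:\,2^j\le M_i}M_i2^{j(2\alpha-1)}\le d_i(M_i+M_i^{2\alpha}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t3}]
The error $g_t-\nabla R_n(\theta_t)$ is the sum of a fixed set of at most $d_i$ noise vectors. By Gaussian concentration and a union bound, with probability at least $1-\zeta$, all errors in every phase $i$ have norm at most $\gamma_i/8$. Assume this event.

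Suppose phase $i$ starts in the initial sublevel set with gradient norm at most $2\gamma_i$, as it does for $i=1$. By PL, the excess risk is at most $2\gamma_i^2/\mu$. Each step decreases $R_n$ by at least
\[
s_i(\|g_t\|-\gamma_i/8)-Hs_i^{1+\alpha}>s_i\gamma_i/2.
\]
So the phase stops after fewer than $M_i$ steps, in the sublevel set and with gradient norm at most $\gamma_i$. By induction, $R_n(\hat\theta)-R_n^*\le\gamma_I^2/(2\mu)$.

By the choice of $I$, we have $\epsilon^2/10<\rho_{I+1}$. In direct mode $M_i=16\kappa$, and summing over the phases gives
\[
\rho_{I+1}\lesssim\frac{\kappa G^2}{n^2\gamma_I^2}\sum_{l\ge0}4^{-l}\big(p+l+\log(\kappa/\zeta)\big).
\]
This proves Theorem \ref{t3}. In dyadic mode, $M_i=\mathcal O(\gamma_i^{-(1-\alpha)/\alpha})$ and $M_i^{2\alpha}=\mathcal O(\gamma_i^{-2})$. Also $I=\mathcal O(\log n)$, since $\rho_I\ge4^I/n^2$ for $I\ge1$. Hence
\[
\epsilon^2\le\operatorname{polylog}(n/\zeta)\,\frac p{n^2}\big(\gamma_I^{-2}+\gamma_I^{-(1-\alpha)/\alpha}\big).
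\]
For $\alpha\ge1/3$ the first term dominates up to a constant, and otherwise the second does. Solving for $\gamma_I^2$ proves Theorem \ref{t1}.
\end{proof}

\subsection{The Index Graphs}

From now on, $K$ is a sufficiently large integer. We write $A\preceq B$, or $B\succeq A$, if $A\le K^CB$ for an absolute constant $C$.

A \emph{system} is a finite 3-regular graph $V$ with a proper 3-edge-coloring. For a word $w$ in the colors, $vw$ is the endpoint of the walk from $v$ that follows $w$. A word is \emph{reduced} if consecutive letters differ. The reduced words form the 3-regular tree. A product of two systems is a system, with each color acting on both factors. For each $D\ge1$ there is a system of girth greater than $2D$ with $2^{\mathcal O(D)}$ vertices: take the bipartite double cover of a cubic graph from \cite{es}, and color it by K\H{o}nig's theorem.

Let $\bar V$ be $V$ with its edges viewed as unit intervals. We extend maps on $V$ affinely along edges. We call $c:V\to\R^k$ a \emph{$(D,\eta)$-map} if
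\begin{equation}\label{map}
\Big|\,\|c(v)-c(vw)\|^2-|w|/D\,\Big|\le\eta\qquad\text{for all $v$ and all reduced $w$ with $|w|\le2D$.}
\end{equation}
For an integer $D\ge K^6$, a \emph{fine map} is a $(D,K^{-2})$-map with $\|c\|\le2K$ that sends adjacent vertices to points at distance $D^{-1/2}$.

\begin{lemma}\label{l2}
There is a system $V_0$ with a fine map into $\R^k$, where $k\preceq D$ and $\log|V_0|\preceq D$.
\end{lemma}
\begin{proof}
Let $B$ be a system of girth greater than $2D$ and size $2^{\mathcal O(D)}$. Split $k=bQ$ coordinates into $b=CK^4$ blocks of size $Q=8K^2D$. For each edge of $B$, independently choose one uniform coordinate in each block. Let $V_0=B\times\{\pm1\}^k$, where crossing an edge flips its chosen coordinates. Let $c$ be the sign vector divided by $2\sqrt{Db}$. The bounds on the norm and on adjacent distances are immediate.

A reduced walk of length $l\le2D$ uses distinct edges of $B$. Its squared displacement is $X/(Db)$, where $X$ counts the coordinates flipped an odd number of times. Counting collisions gives $b(l-l^2/Q)\le\E X\le bl$, so the mean of $X/(Db)$ is within $K^{-2}/2$ of $l/D$. Each of the $lb$ choices changes $X$ by at most $2$. By McDiarmid's inequality, a further deviation of $K^{-2}/2$ has probability at most $2e^{-CD/16}$. For large $C$, a union bound over the $2^{\mathcal O(D)}$ walks in $B$ finishes the proof.
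\end{proof}

The next lemma drives $K$ copies of a system slowly from a single system. The absolute constant $\eta_0$ is fixed in Lemma \ref{l4}.

\begin{lemma}\label{l3}
There are an integer $m=\Theta(\sqrt K)$ and a number $1\le\lambda=\mathcal O(1)$ with the following property. For every system $V$ with a fine map $c$, there are a system $V'$ and maps $\pi_1,\dots,\pi_K:\bar V'\to\bar V$ such that:
\begin{itemize}
\item each $\pi_i$ sends each edge affinely onto a segment of length at most $1/m$ within one edge;
\item $\tilde c=(c\circ\pi_1,\dots,c\circ\pi_K)$ is a $(D/\lambda,\eta_0)$-map;
\item $\log|V'|\le K\log(2m|V|)+\mathcal O(D)$.
\end{itemize}
\end{lemma}
\begin{proof}
Take an odd $m\in[c_1\sqrt K/2,c_1\sqrt K]$, where $c_1$ is a small absolute constant. Put
\[
\nu=\frac{2}{3(3m-1)},\qquad\lambda=\frac{K\nu}m,\qquad D'=\frac D\lambda.
\]
Subdivide each edge of $V$ of color $a$ into $m$ edges colored $a,a+1,a,\dots,a$ (mod 3), and call the result $U$. Each color acts on $U$ as an involution, which fixes the vertices where that color is absent.

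Let $B$ be a system of girth greater than $2D'$ and size $2^{\mathcal O(D')}$. Give each edge of $B$ a list of $K$ independent uniform colors. Let $V'=B\times U^K$, where crossing an edge of $B$ applies its $i$th color to the $i$th copy of $U$. Let $\pi_i$ be the projection to that copy. Only the second claim needs proof.

Fix a starting point and a reduced word of length $l\le2D'$. Lifted to the subdivided tree, the $K$ coordinates perform independent random walks. Let $\Delta_i$ be the final distance of walk $i$ from its start, counted in small edges. Choose two rays leaving the start in different directions. Let $h^+$ and $h^-$ be the functions that vanish at the start and decrease by one along every edge directed toward the end of the respective ray. The distance from the start is then $\max(h^+,h^-)$.

Each $h^\pm$ has expected increment $1/3$ at a branch vertex and $0$ elsewhere. At position $j\in\{0,\dots,m\}$ on an original edge, put $f=j(m-j)$. This function has expected increment $m-1$ at a branch vertex and $-2/3$ elsewhere. Hence $h^\pm-f/(3m-1)$ has expected increment $\nu$ everywhere. It follows that
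\[
|\Delta_i-\nu l|\le m+|Y_i^+|+|Y_i^-|,
\]
where the $Y_i^\pm$ are martingales with $l$ increments bounded by $2$.

Apply Azuma's inequality to each of the $2^K$ signed sums of the $Y_i^+$. This gives $\sum_i|Y_i^+|\le CD'\sqrt K$ except with probability $2^Ke^{-C^2D'/16}$, and the same holds for $Y^-$. The distances depend only on the walk in $B$ and on the $K$ starting points up to color-preserving automorphisms of the tree. There are at most $2^{\mathcal O(D')}(3m)^K$ such cases, and $D'\ge K^2$. So, for an absolute $C$ independent of $c_1$, some choice of colors satisfies
\[
\Big|\sum_i\Delta_i/m-\lambda l\Big|\le K+2CD'\sqrt K/m
\]
in every case. By rounding to the nearest vertices, \eqref{map} holds for $c$ with error $2K^{-2}$ at points whose lifted distance is at most $D$. So the squared displacement of $\tilde c$ differs from $l/D'$ by at most $2/K+K/D+9Cc_1$. This is at most $\eta_0$ for small $c_1$ and large $K$.
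\end{proof}

Define $V_j=V_{j-1}'\times V_0$ for $j\ge1$. Its first factor supplies maps $\pi_i:\bar V_j\to\bar V_{j-1}$ and a map $\tilde c_j$. Its second factor supplies a fine map $c_j$. We write $c_0$ for the fine map of $V_0$.

\subsection{Slow Walls around Fast Points}

Let $\chi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'(s)=140s^3(1-s)^3$ in between. Then $\chi\in C^3$ and $\min(\chi,1-\chi)\le\chi'$. Let $\|f\|_*$ be the maximum of $\sup|f|$, $\sup\|\nabla f\|$ and the Lipschitz constant of $\nabla f$.

In the following lemma, the center may move by $D^{-1/2}$ per edge, while the function changes only at order $1/D$.

\begin{lemma}\label{l4}
There are absolute constants $C_0,\eta_0$ with $C_0\sqrt{\eta_0}\le10^{-4}$ such that the following holds. Let $c$ be a $(D,\eta)$-map with $\eta\le\eta_0$ and real $D\ge\eta^{-2}$, and put $r=C_0\sqrt\eta$. There are functions $W_u:\R^k\to[0,1]$, for $u\in\bar V$, such that, with $y=x-c(u)$:
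\begin{itemize}
\item[(a)] $W_u(x)=0$ if $\|y\|\le r$, and $W_u(x)=1$ if $\|y\|\ge1/20$. Also $\langle\nabla W_u(x),y\rangle\ge\|\nabla W_u(x)\|\|y\|/10$.
\item[(b)] If $\|\nabla W_u(x)\|\le\xi\le r^8$, then $x$ is either \emph{near}, meaning $\|y\|\le3r$ and $W_u(x)\le\xi/r$, or \emph{far}, meaning $\|y\|\ge1/60$ and $W_u(x)\ge1-\xi/r$.
\item[(c)] $\|W_u\|_*\lesssim1$ and $\|W_u-W_{u'}\|_*\lesssim\operatorname{dist}(u,u')/(\eta^2D)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: an envelope.} Fix a vertex $v$ and let $y=x-c(v)$. On the rooted tree of reduced words of length at most $D$, put $c_w=c(vw)-c(v)$. For a subtree $A$ containing the root, define
\[
P_A(x)=\min_{\pi}\big\{\|y-\bar c\|^2+\E_\pi\|y-c_w\|^2\big\},\qquad\bar c=\E_\pi c_w,
\]
where $\pi$ ranges over distributions on $A$. Clearly $0\le P_A\le2\|y\|^2$.

We have $P_A=2\|y\|^2+\min_z\{\|z\|^2-4\langle y,z\rangle+h(z)\}$, where $h(z)$ is the least value of $\E_\pi\|c_w\|^2$ subject to $\bar c=z$. Since $h$ is convex, the optimal $\bar c$ is a 2-Lipschitz function of $y$. So $\nabla P_A=4(y-\bar c)$ is 12-Lipschitz.

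First-order optimality, comparing $w$ with the root, shows that every $w$ in the support of an optimal $\pi$ satisfies $\|c_w\|^2\le2\langle2y-\bar c,c_w\rangle$. Averaging this gives the first inequality below, and the other two follow:
\begin{equation}\label{kkt}
4\langle y-\bar c,\bar c\rangle\ge\E_\pi\|c_w\|^2-2\|\bar c\|^2,\qquad\|y-\bar c\|\le\|y\|,\qquad\|c_w\|\le4\|y\|.
\end{equation}

By \eqref{map} and polarization, the inner product of the displacements along two descending paths is within $2\eta$ of their number of common edges divided by $D$. Let $b_e$ be the $\pi$-mass below the edge $e$. Call $e$ \emph{heavy} if $b_e>1/4$, and let $X$ be the number of heavy edges. Then
\[
\|\bar c\|^2\le\sum_eb_e^2/D+2\eta\le\tfrac14\E_\pi\|c_w\|^2+\Gamma,\qquad\Gamma=X/D+3\eta.
\]
Combining this with \eqref{kkt} gives
\begin{equation}\label{rad}
\begin{aligned}
\langle\nabla P_A,y\rangle&\ge4\|y-\bar c\|^2+2\|\bar c\|^2-4\Gamma\ge\|y\|^2-4\Gamma,\\
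P_A&\ge2\|y-\bar c\|^2+3\|\bar c\|^2-4\Gamma\ge\|y\|^2-4\Gamma.
\end{aligned}
\end{equation}

\emph{Step 2: percolation leaves few heavy edges.} Let $\Delta_e\ge0$ be the increase in $P_A(x)$ when the subtree below $e$ is removed from $A$. Put $l=\lceil32\eta D\rceil$. The heavy edges form a rooted tree with at most three leaves. So all but $3l$ of them begin a descending path of $l$ heavy edges.

Let $e$ begin such a path, with displacement $z$. Then $\langle\bar c,z\rangle\ge l/(4D)-2\eta$, whereas the optimal mean $\bar c'$ after the removal has $\langle\bar c',z\rangle\le2\eta$. Since $\|z\|^2\le2l/D$, we get $\|\bar c-\bar c'\|^2\ge\eta/4$. The objective is $\|y-\bar c\|^2$ plus a linear function of $\pi$, so $\Delta_e\ge\|\bar c-\bar c'\|^2$. Therefore
\[
X\le3l+\frac4\eta\sum_e\Delta_e.
\]

Draw $\tau$ uniformly from $[0,\tau_0]$, where $\tau_0=1/(\eta^2D)$. Cut each edge independently with probability $\tau$, and let $A$ be the cluster of the root. Differentiating in $\tau$ gives
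\[
\frac{d}{d\tau}\E[P_A\mid\tau]=\frac1{1-\tau}\,\E\Big[\sum_e\Delta_e\;\Big|\;\tau\Big].
\]
For $\|y\|\le3$ we have $P_A\le18$, so $\E\sum_e\Delta_e\le18/\tau_0$ and $\E\Gamma\le174\eta$.

Put $P_v=\E P_A$. By \eqref{rad}, both $P_v$ and $\langle\nabla P_v,y\rangle$ are at least $\|y\|^2-700\eta$ when $\|y\|\le3$. When $\|y\|\ge3$ we have $P_v\ge1$, because $\|c_w\|\le2$.

\emph{Step 3: adjacent vertices.} For adjacent $v,v'$, use the same cuts on the same infinite tree, rooted at the two ends of one edge. With probability at least $1-\tau_0$, that edge is uncut. The two clusters then agree except for the truncation at depth $D$.

If $\|x-c(v)\|\le1/10$, then \eqref{map} and \eqref{kkt} place both optimizers within depth $D/2$ of their roots. Each is therefore feasible for the other problem, and the two values agree. Hence $\|P_v-P_{v'}\|_*\lesssim\tau_0$ on this ball.

\emph{Step 4: the cutoff.} Interpolate $P_u$ linearly along edges, and now let $y=x-c(u)$. Adjacent centers differ by at most $\sqrt{2\eta}$. So for large $C_0$ and $r\le\|y\|\le1$,
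\[
\tfrac12\|y\|^2\le P_u\le3\|y\|^2,\qquad\langle\nabla P_u,y\rangle\ge\tfrac12\|y\|^2,\qquad\|\nabla P_u\|\le5\|y\|.
\]
Moreover, $P_u\le3r^2$ for $\|y\|\le r$, and $P_u\ge1/2$ for $\|y\|\ge1$. Define $W_u=\chi(s)$ with $s=(P_u-3r^2)/(10^{-3}-3r^2)$. This gives (a), and with Step 3 it gives (c).

For (b), note that $\|\nabla W_u\|\ge r\chi'(s)$. Thus $\chi'(s)\le\xi/r\le r^7$, which forces $s\le r^2$ or $s\ge1-r^2$. In the first case $P_u\le4r^2$, so $\|y\|\le3r$. In the second case $P_u\ge9\cdot10^{-4}$, so $\|y\|\ge1/60$. The bounds on $W_u$ follow from $\min(\chi,1-\chi)\le\chi'$.
\end{proof}

\subsection{The Landscape}

\begin{proposition}\label{p1}
Let $0\le J\le\log_2K$ and $D\ge K^6$ be integers, and put $V=V_J$ and $c=c_J$. Then $\log|V|\preceq K^JD$. There are a number $T$ with $K^J\le T\preceq K^J$, a linear map $\Pi$, and functions $F_v$, for $v\in V$, of $\theta=(x,t)\in\R^{p_0-1}\times\R$, where $p_0\preceq D$. With $\varsigma=(TD)^{-1/2}+D^{-1}$, they satisfy:
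\begin{itemize}
\item[(i)] $F_v(0)=0$, $F_v\ge-t$ and $\inf F_v\le-3T$. The norm and the Lipschitz constant of $\nabla F_v$ are $\preceq1$.
\item[(ii)] If $F_v(\theta)>-3T$, then $\|\nabla F_v(\theta)\|\succeq1$.
\item[(iii)] If $F_v(\theta)\le-2T$, then $\|\Pi\theta-c(v)\|\le1/20$.
\item[(iv)] For adjacent $v,v'$, the norm and the Lipschitz constant of $\nabla(F_v-F_{v'})$ are $\preceq\varsigma$. Also $|F_v-F_{v'}|\preceq T\varsigma$ everywhere, and $|F_v-F_{v'}|\preceq T/D$ when $t\ge T$.
\item[(v)] Both $F_v(\theta)$ and $\langle\nabla F_v(\theta),\theta\rangle$ are at least $\|\theta\|-\Lambda T$, for some $1\le\Lambda\preceq1$.
\end{itemize}
\end{proposition}

\begin{proof}
The bound on $|V|$ follows from Lemmas \ref{l2} and \ref{l3}.

\emph{Registers, springs and walls.} The vector $x$ consists of \emph{registers}, each a copy of $\R^k$. There are $K$ registers at each level $0\le j<J$ and one at level $J$. Let $\Pi\theta$ be the top register divided by $K^J$.

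Let $\phi(s)=\int_0^s\chi(z-1)\,dz$. A \emph{spring} on register $I$, with center $o$ and radius $\varrho$, is the convex function $\varrho\,\phi(\|x_I-o\|/\varrho)$. At level $j$, a \emph{tight} spring has radius $K^{j-3}$. The \emph{loose} spring has radius $K^{j+2}$ and center $0$.

A \emph{wall} at scale $a$ is a function $W_u(\cdot/a)$ from Lemma \ref{l4}, applied to a set of registers. Its center is $a$ times the value of its map at $u$. We call it \emph{fine} if it comes from a fine map, and \emph{coarse} if it comes from a $(D/\lambda,\eta_0)$-map.

A \emph{configuration} consists of walls on disjoint sets of registers, a loose spring on each register covered by a wall, and a tight spring on every other register. A register is \emph{empty} if it has a tight spring centered at $0$. Initially all registers are empty.

\emph{The schedule.} For $u\in\bar V_j$, the procedure $\mathrm{Block}(j,u,I)$ starts with the level-$j$ register $I$ and all lower-level registers empty. It ends with the fine wall for $(c_j,u)$ at scale $K^j$ on $I$, and with the lower registers empty again. Each change of configuration is a \emph{move}.

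For $j=0$, shift the center of the tight spring on $I$ from $0$ to $c_0(u)$ in $K^6$ equal moves. Then replace it by the fine wall at scale $1$.

For $j\ge1$, put $a=K^{j-1}$ and proceed as follows.
\begin{enumerate}
\item For $i=1,\dots,K$, run $\mathrm{Block}(j-1,\pi_i(u),I_i)$ on the $i$th register $I_i$ of level $j-1$.
\item Replace the $K$ resulting walls and the tight spring on $I$ by one coarse wall at scale $a$ on these $K+1$ registers. Use the point $u$ and the map $(\cos\varphi\cdot\tilde c_j,\ \sqrt\lambda\sin\varphi\cdot c_j)$ with $\varphi=0$. This is a $(D/\lambda,\eta_0)$-map for every $\varphi$.
\item Increase $\varphi$ to $\pi/2$ in $K^6$ equal moves.
\item Replace the coarse wall by tight springs at $0$ on $I_1,\dots,I_K$ and the fine wall for $(c_j,u)$ at scale $\sqrt\lambda\,a$ on $I$.
\item Increase the scale of this wall to $K^j$ in $K^6$ equal moves.
\end{enumerate}
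Steps 2 and 4 do not change the centers. A move in step 3 or 5 shifts the center by $\mathcal O(K^{-4}a)$.

The moves of a level-$j$ block, other than those of its sub-blocks, are said to have level $j$, and each lasts for time $K^j$. The block therefore lasts for a time $T_j$ with $K^j\le T_j\le3(j+1)K^{j+6}$, independent of $u$. We run $\mathrm{Block}(J,v,\text{top register})$ from time $0$, and put $T=T_J$.

\emph{The function.} Set $A_0=1$ and $A_j=K(2T_j+A_{j-1})$. A wall created by a level-$j$ move, in a block that started at time $t_0$, has \emph{depth} $A(t)=A_j+2(t-t_0)$. Throughout its life, $K^j\le A(t)\preceq K^j$. Every move creates at most one wall, and it creates one whenever it removes any. During the move, the new depth is at least the sum of the removed depths.

For a configuration $\mathcal C$, let $U_{\mathcal C}(x,t)$ be the sum of its springs and of its walls multiplied by their depths. During a level-$j$ move from $\mathcal C$ to $\mathcal C'$ that starts at time $t_1$, define
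\[
F_v(x,t)=(1-\chi(\tau))\,U_{\mathcal C}(x,t)+\chi(\tau)\,U_{\mathcal C'}(x,t)-t,\qquad\tau=(t-t_1)/K^j.
\]
For $t\le0$, let $F_v$ be the sum of the initial springs minus $t$. For $t\ge T$, a single wall $W$ remains, and we set
\[
F_v(x,t)=\text{springs}+(t+\psi(t)+A_J)\,W(x)-\psi(t),
\]
where $\psi(t)=t$ for $t\le4T$ and $\psi'(t)=1-2\chi(t-4T)$. The depth $t+\psi(t)+A_J$ is constant after time $4T+1$. Since $\chi$ is flat at its endpoints, the pieces join with a continuous gradient.

\emph{Proof of (i), (iii), (iv) and (v).} At any time there are $\preceq1$ terms. For a wall, the depth, the scale, and the duration of any move involving it agree up to factors $\preceq1$. Two springs on a register of level at most $j$ differ by $\preceq K^j$. So $|U_{\mathcal C'}-U_{\mathcal C}|\preceq K^j$ during a level-$j$ move, and the product rule gives the derivative bounds in (i). The rest of (i) is immediate, since $F_v=-4T$ at the final centers when $t=4T$.

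If $F_v\le-2T$, then $t\ge2T$ and $W(x)<1$. Lemma \ref{l4}(a) now gives (iii).

When $v$ crosses an edge, the parameter of a level-$j$ block moves by at most $m^{j-J}\le1$. Each unscaled wall changes by $\preceq1/D$ in $\|\cdot\|_*$. The only springs that depend on $v$ are at level $0$. Their centers move by at most $m^{-J}D^{-1/2}\preceq(TD)^{-1/2}$, where we used $J\le\log_2K$. Their first three derivatives are $\preceq1$. This proves (iv).

For (v), every spring $f$ on a register $I$ satisfies $f(x)\ge\|x_I\|-K^{\mathcal O(1)}T$. By convexity, $\langle\nabla f,x\rangle\ge f(x)-f(0)$ obeys a bound of the same form. Walls are nonnegative, and their contribution to $\langle\nabla_xF_v,x\rangle$ is $\preceq T$ in absolute value. Finally, $-\psi(t)\ge|t|-10T$, and $\partial_tF_v=\operatorname{sign}t$ outside $[0,4T+1]$. Summing proves (v).

\emph{Proof of (ii): the spatial gradient.} Let $\xi=K^{-C}$, where $C$ is a large absolute constant. The exponents hidden by $\preceq$ below do not depend on $C$. We suppose that $\|\nabla F_v(x,t)\|\le\xi^6$ and show that $F_v\le-3T$.

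At time $t$, each spring or wall $f$ has a coefficient $\omega A$. Here $\omega\in\{1,\chi(\tau),1-\chi(\tau)\}$ is its weight, and $A$ is its depth, with $A=1$ for springs. Group together the registers touched by the current move, and let every other register form its own group. Every term acts within one group.

Fix a group whose highest level is $j$, and restrict all vectors to it. Let $o$ list the centers of its tight springs and walls before the move. Write $y_f$ for the displacement of $x$ from the center of $f$, on the registers of $f$. Each $f$ vanishes on a ball of some radius $\varrho\succeq K^j$ about its center, and that center is within $\varrho/40$ of the corresponding part of $o$. So Lemma \ref{l4}(a) gives
\begin{equation}\label{grp}
\langle\nabla_xF_v,x-o\rangle\ge\frac1{20}\sum_f\omega A\,\|\nabla f\|\,\|y_f\|.
\end{equation}

Suppose $\|x-o\|\ge K^{j+4}$. Then some register carries at least a $1/K$ fraction of this norm, and its springs have unit gradient and total weight one. By \eqref{grp}, $\|\nabla F_v\|\ge1/(40K)$, a contradiction. Hence $\|x-o\|<K^{j+4}$, and \eqref{grp} gives $\omega A\|\nabla f\|\preceq\xi^6$ for every term.

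Call a term \emph{visible} if $\omega\ge\xi^4$. A visible spring of radius $\varrho$ has $\|y_f\|\le2\varrho$ and value $\preceq\xi^2K^j$. The depth of a wall is at least its scale. So by Lemma \ref{l4}(b), a visible wall is near or far, and its value is within $K^{\mathcal O(1)}\xi^2$ of $0$ or $1$, respectively.

\emph{Proof of (ii): the time derivative.} For $t\le0$ we have $\partial_tF_v=-1$. During a level-$j$ move,
\begin{equation}\label{dt}
\partial_tF_v=-1+2\sum_{\text{walls }f}\omega f+\chi'(\tau)K^{-j}(U_{\mathcal C'}-U_{\mathcal C}).
\end{equation}
If $\min(\tau,1-\tau)\le\xi$, then $\chi'(\tau)$ and the smaller weight are at most $140\xi^3$. So \eqref{dt} is within $1/4$ of an odd integer, a contradiction.

Otherwise all terms are visible. We claim that a newly created wall is far if and only if some removed wall is far. For a move in step 3 or 5, this holds because the near radius, plus the shift of the center, is less than the far radius. At level $0$, the tight spring keeps $x$ within $2K^{-3}$ of the center, so the new wall is near. In steps 2 and 4, if all the fine walls are near, then they and the tight springs keep $x$ within $\mathcal O(a/\sqrt K)<a/60$ of the coarse center. Conversely, if the coarse wall is near, then $x$ is within $3\cdot10^{-4}a$ of that center, so no fine wall is far. This proves the claim.

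By the claim and the inequality between depths, the last term of \eqref{dt} is at least $-1/8$. If any wall is far, the far walls have total weight at least one, and $\partial_tF_v\ge3/4$. If no wall is far, then $|\partial_tF_v+1|\le1/4$. Both cases are contradictions.

Hence $t\ge T$, where $\partial_tF_v=W-\psi'(t)(1-W)$. This is small only if the wall is near and $t\in[4T,4T+1]$. Then $\psi(t)\ge4T$, and the other terms total $\preceq\xi^2T$. So $F_v\le-3T$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

We first turn the landscape into a PL function. Define
\[
\Phi_v=\Psi(F_v+3T),\qquad\Psi(s)=\int_0^{\max(s,0)}(1-e^{-z/T})\,dz.
\]
Call $\theta$ \emph{accurate for $v$} if $\|\Pi\theta-c(v)\|\le1/20$. Let $\|\cdot\|_{(\alpha)}$ denote the supremum norm plus the $\alpha$-H\"older constant.

\begin{lemma}\label{l5}
The function $\Phi_v$ has minimum $0$ and satisfies Assumption \ref{a4} with a constant $\mu_0\succeq1/T$. The norm and the Lipschitz constant of $\nabla\Phi_v$ are $\preceq1$. Every inaccurate $\theta$ has $\Phi_v(\theta)\ge T/e$. For adjacent $v,v'$ and $\alpha\le1/2$, we have $\|\nabla\Phi_v-\nabla\Phi_{v'}\|_{(\alpha)}\preceq\varsigma$.
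\end{lemma}
\begin{proof}
On the initial sublevel set, $s=F_v+3T\le3T$. For $0<s\le3T$, we have $\Psi(s)\le s^2/(2T)$ and $\Psi'(s)\ge s/(4T)$. With Proposition \ref{p1}(ii), this gives PL. The minimum and the derivative bounds follow from (i). The bound at inaccurate points follows from (iii) and $\Psi(T)=T/e$.

Put $h=\Psi'(F_v+3T)-\Psi'(F_{v'}+3T)$. Then
\[
\nabla\Phi_v-\nabla\Phi_{v'}=h\,\nabla F_v+\Psi'(F_{v'}+3T)\,\nabla(F_v-F_{v'}).
\]
By (i) and (iv), it suffices to prove $\|h\|_{(\alpha)}\preceq\varsigma$ on each of the half-spaces $t\le2T$ and $t\ge2T$.

On the first, both arguments of $\Psi'$ are at least $T$, where $|\Psi''|\le T^{-1}$ and $|\Psi'''|\le T^{-2}$. So (iv) gives $|h|+\|\nabla h\|\preceq\varsigma$. On the second, $|h|\preceq1/D$, and $h$ has Lipschitz constant $\preceq1/T$. Its H\"older constant is therefore
\[
\preceq D^{\alpha-1}T^{-\alpha}=(D^{-1})^{1-2\alpha}\big((TD)^{-1/2}\big)^{2\alpha}\le\varsigma.\qedhere
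\]
\end{proof}

Next we show that accuracy is incompatible with privacy. Call $v$ and $vw$ \emph{linked} if $w$ is a reduced word of length $12$. Let $V^\circ\subseteq V$ be a connected component of the graph of links.

\begin{lemma}\label{l6}
Let $(\mathcal M_v)_{v\in V^\circ}$ be distributions of $\theta$ such that $\mathcal M_v(E)\le e\,\mathcal M_{v'}(E)+0.3$ for all linked $v,v'$ and all events $E$. If $v$ is uniform on $V^\circ$, then $\theta\sim\mathcal M_v$ is accurate for $v$ with probability at most $0.34$.
\end{lemma}
\begin{proof}
The set $Y_\theta=\{u\in V:\|c(u)-\Pi\theta\|\le1/10\}$ induces a forest. Indeed, going around a cycle would give a reduced walk of length $D$ with displacement at most $1/5$, contrary to \eqref{map}. Root each tree by a fixed rule. Say that a walk \emph{climbs} if each of its first six steps goes from a vertex of $Y_\theta$ to its parent. For fixed $\theta$ and $v$, a uniform reduced word $w$ of length $12$ climbs from $v$ with probability at most $1/96$.

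If $\theta$ is accurate for $v$, the whole walk lies in $Y_\theta$, because each step has length $D^{-1/2}$. A reduced walk in a rooted forest goes up and then down, so it or its reversal climbs. The reversal is again a uniform walk from a uniform vertex, namely $vw$. To bound the probability that it climbs, replace $\mathcal M_v$ by $\mathcal M_{vw}$ using the hypothesis. The probability of accuracy is thus at most $1/96+e/96+0.3<0.34$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take
\[
K=\big\lceil2^{\sqrt{\log_2(1/q)}}\big\rceil,\qquad J=\lfloor\log_K(1/q)\rfloor,\qquad D=\lfloor p/K^C\rfloor,
\]
with $C$ large enough that $p_0\le p$. The losses ignore any unused coordinates. Since $p\ge N$, we have $p\ge1/q$, so Proposition \ref{p1} applies when $q_0$ is small. It gives $1/q\preceq T\preceq1/q$ and $\varsigma\preceq\sqrt{q/p}+1/p\le2/N$.

For $\beta>0$, put $a=\beta\mu_0/\mu$ and $R_v(\theta)=\beta a\,\Phi_v(\theta/a)$. Then $R_v$ satisfies PL with constant $\mu$. At every $\theta$ for which $\theta/a$ is inaccurate, its excess value is at least
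\begin{equation}\label{gap}
\beta aT/e\succeq\beta^2/\mu.
\end{equation}

Introduce a record $v$ with loss $R_v$ for every $v\in V^\circ$. For every linked pair, introduce a record $(v,v')$ with loss
\begin{equation}\label{rec}
R_v+\frac n{k_\epsilon}(R_{v'}-R_v).
\end{equation}
Since $n/k_\epsilon\le2N$ and $N\varsigma\preceq1$, Lemma \ref{l5} shows that all these losses have gradient norm $\preceq\beta$. The H\"older constants of their gradients are $\preceq\beta a^{-\alpha}\preceq\beta^{1-\alpha}(\mu/q)^\alpha$. So Assumptions \ref{a1} and \ref{a3} hold for
\[
\beta=c_2K^{-C'}q^{\alpha/(1-\alpha)},
\]
where $C'$ is absolute and $c_2>0$ depends only on $G,H,\mu$ and $\alpha$.

Let $S_v$ consist of $n$ copies of $v$. Replacing $k_\epsilon$ of them by $(v,v')$ gives a dataset whose empirical risk is exactly $R_{v'}$. A risk-based algorithm treats this dataset as it treats $S_{v'}$. By weak privacy, the laws of $\mathcal A(S_v)/a$ satisfy the hypothesis of Lemma \ref{l6}. So for some $v$, the bound \eqref{gap} applies with probability at least $0.66$. Since $K^{\mathcal O(1)}=e^{\mathcal O(\sqrt{\log(1/q)})}$, the theorem follows.
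\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{lemma}\label{l7}
Let $Q(\theta)=T^{-1}\max(\|\theta\|-2\Lambda T,0)^2$. Then $\Phi_v+Q$ has minimum $0$ and satisfies the PL inequality at every point, with a constant $\mu_1\succeq1/T$. Its gradient has Lipschitz constant $L_1\preceq1$.
\end{lemma}
\begin{proof}
By Proposition \ref{p1}(v), the set $\{F_v\le0\}$ lies in the ball of radius $2\Lambda T$, where $Q=0$. Lemma \ref{l5} covers this set. At the other points of the ball, $\Psi'\ge3/4$, so $\|\nabla\Phi_v\|\succeq1$, while $\Phi_v\preceq T$. At distance $z$ outside the ball, (v) shows that the radial derivative of $\Phi_v+Q$ is at least $3/8+2z/T$. The value there is $\preceq T(1+z/T)^2$. This proves PL. Finally, $\nabla Q$ is $(2/T)$-Lipschitz.
\end{proof}

For an integer $B\ge1$, let $Q_B$ agree with $Q$ until it reaches the value $3BT$, and continue linearly in $\|\theta\|$ after that. Consider a sum of $B$ functions $\Phi_{v_b}+Q_B$ on disjoint sets of coordinates. Since $\Phi_v(0)\le3T$, the modification does not affect the initial sublevel set of the sum. So the sum satisfies Assumption \ref{a4} with constant $\mu_1$, is $L_1$-smooth, and has gradient norm $\preceq B$. Keeping $Q$ itself as a regularizer gives the global PL statement in Remark \ref{r3}.

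Take $K=\lceil2^{\sqrt{\log_2\kappa}}\rceil$, and let $J$ be the largest integer with $K^{J+C}\le\kappa$. Here $C$ is large enough that $L_1/\mu_1\le\kappa$. Then $\kappa\preceq T\preceq\kappa$. With $a=\beta\mu_1/\mu$, define
\[
R_v(\theta)=\beta a\,(\Phi_v+Q_B)(\theta/a).
\]
Sums of $B$ such functions on disjoint coordinates satisfy Assumptions \ref{a2} and \ref{a4}. The bound \eqref{gap} holds for each summand.

\begin{proof}[Proof of Theorem \ref{t4}(a)]
Take $B=1$ and $D=\lfloor p/K^{C'}\rfloor$, with $C'$ large enough that $p_0\le p$. Since $\kappa\le p$, we have $\varsigma\preceq(\kappa p)^{-1/2}$. The losses $R_v$ and \eqref{rec} have gradient norm $\preceq\beta(1+N\varsigma)\preceq\beta N/\sqrt{\kappa p}$. So Assumption \ref{a1} holds for some $\beta\succeq G\sqrt{\kappa p}/N$. Lemma \ref{l6} and \eqref{gap} finish the proof exactly as for Theorem \ref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}(b)]
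Take $D=\lfloor\kappa/K^{C'}\rfloor$, so that $p_0\le\kappa$ and $\varsigma\preceq1/\kappa$. Use $B=\lfloor p/\kappa\rfloor$ disjoint sets of coordinates $\theta_1,\dots,\theta_B$. Let $\mathcal E$ be the set of links in $V^\circ$, each oriented arbitrarily from $e^-$ to $e^+$. Since $\log|V|\preceq\kappa^2$, we have $101|\mathcal E|^2\le e^{\kappa^3}$ for large $\kappa$.

\emph{Random flows.} Fix a root $v_0$ and a spanning tree of the graph of links. Let $f_v\in\mathbb Z^{\mathcal E}$ be the unit flow from $v_0$ to $v$ along the tree. For each link $e$ outside the tree, let $C_e$ be the unit flow around its fundamental cycle. Define
\[
f(v)=f_v+\sum_{e\notin\text{tree}}X_eC_e,
\]
where the $X_e$ are independent and uniform on $\{1,\dots,100\}$. Every entry of $f(v)$ has absolute value at most $101|\mathcal E|$. By telescoping,
\begin{equation}\label{tel}
\sum_ef(v)_e\,(R_{e^+}-R_{e^-})=R_v-R_{v_0}.
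\end{equation}
Adding a unit flow along a link from $v$ to $v'$ replaces $f_v$ by $f_{v'}$ and shifts at most one $X_e$ by $\pm1$. So $f(v)$ and $f(v')$ can be coupled to differ by one unit in a single entry with probability at least $0.99$.

\emph{Datasets.} Put $u=k_\epsilon/n$. The \emph{base} record has loss $\ell_0(\theta)=\sum_bR_{v_0}(\theta_b)$. The record $(b,e,\pm)$ has loss
\[
\ell_0(\theta)\pm u^{-1}(R_{e^+}-R_{e^-})(\theta_b).
\]
These losses have gradient norm $\preceq\beta(B+N/\kappa)\le2\beta N/\kappa$. So Assumption \ref{a1} holds for some $\beta\succeq G\kappa/N$.

Draw independent uniform vertices $v_1,\dots,v_B$ and independent flows $f(v_b)$. Reserve $101|\mathcal E|k_\epsilon$ positions for each pair $(b,e)$, which is possible because $N\ge pe^{\kappa^3}$. Fill the first $k_\epsilon|f(v_b)_e|$ of them with the record $(b,e,\operatorname{sign}f(v_b)_e)$. Fill all remaining positions with the base record. By \eqref{tel}, the empirical risk is exactly $\sum_bR_{v_b}(\theta_b)$.

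Fix $b$, and let $\mathcal M_v$ be the law of $\hat\theta_b/a$ given $v_b=v$. For linked $v,v'$, the coupled datasets differ in at most $k_\epsilon$ records with probability at least $0.99$. Weak privacy therefore gives the hypothesis of Lemma \ref{l6}, with no restriction on the algorithm.

The expected fraction of accurate blocks is thus at most $0.34$. By Markov's inequality, at least $0.32B$ blocks are inaccurate with probability at least $1/2$. By \eqref{gap}, the excess risk is then
\[
\succeq\frac{B\beta^2}\mu\succeq\frac{\kappa G^2p}{\mu N^2}.
\]
Averaging gives a fixed dataset for which this holds with probability at least $1/2$.

\emph{Populations.} Take instead $u=k_\epsilon/(100n)$. Give the record $(b,e,\operatorname{sign}f(v_b)_e)$ probability $u|f(v_b)_e|$, and put the remaining mass on the base record. The population risk is again $\sum_bR_{v_b}(\theta_b)$.

When two flows differ by one unit, the populations are at total variation distance $u$. By Markov's inequality, coupled samples of size $n$ then differ in more than $k_\epsilon$ records with probability at most $0.01$. The additive term in Lemma \ref{l6} is $0.28+0.01+0.01=0.3$, and the rest of the argument is unchanged.
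\end{proof}

\end{document}
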